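\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Tc}{\mathcal{T}}

\begin{document}

\title{Optimal Dynamic Intrusion Detection\\ with Missed Detections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of $N$ statistically identical components that
are compromised at random and monitored with a limited number of probes
per slot. Liu and Zhao proved that probing the components most likely
to be abnormal is optimal over every finite horizon, provided that
probes never err. We extend this theorem to probes that may miss an
intrusion. Under Markovian attacks, with the probes of a slot made one
after another, the myopic policy is shown to be exactly optimal
whenever the detection probability is at least $1/2$. There is no
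restriction on the network size, the probing budget, the attack
probability, the initial beliefs, or the horizon. Optimality is also
established for simultaneous probes from a healthy start, under an
explicit bound on the miss probability that approaches $1/2$ in large,
lightly attacked networks. The Markovian assumption cannot be dropped:
for every detection probability strictly between $0$ and $1$, there is
an attack process under which no policy is optimal for all horizons.
The results also apply to unit-size buffers with unreliable service.
\end{abstract}

\section{Introduction}
An Intrusion Detection System (IDS) in a large network can examine only
a few components at a time. An intrusion does damage until it is found,
so the order of examination matters. Liu and Zhao~\cite{LZ} modeled this
problem as a Restless Multi-Armed Bandit (RMAB)~\cite{Whittle}. For
homogeneous components, they showed that Whittle index policy coincides
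with the myopic policy and is optimal over every finite
horizon~\cite[Theorem~3]{LZ}.

Their model assumes that a probe always reveals the true state. A probe
then erases the history of the component, and the myopic policy cycles
through a queue. The proof in~\cite{LZ} relies on this structure.
Practical detectors, however, miss intrusions. A component that passes
a probe remains suspect, and it re-enters the priority order at a
position that depends on its history. The time until its next probe is
random and depends on the hidden states of the other components. In this
paper, we show that exact optimality survives the loss of the queue
structure.

\subsection{Main Results}
Let $d$ be the probability that a probe detects an existing intrusion.
First, we show that under Markovian attacks the myopic policy minimizes
the expected cost over every finite horizon whenever $d\ge1/2$
(Theorem~\ref{thm:main}). The probes of a slot are made sequentially and
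may be repeated on a component. With one probe per slot, this is the
resource constraint of~\cite{LZ}. The theorem also covers $d=1$ with
general attacks, and it contains~\cite[Theorem~3]{LZ} as a special case.
Second, for $K$ simultaneous probes on distinct components, we prove
optimality under an explicit condition on $d$
(Theorem~\ref{thm:sim}). Third, we show that missed detections and
general attack processes cannot both be allowed
(Proposition~\ref{prop:counter}).

The main difficulty is that the benefit of repairing one component
earlier depends on the belief about another. We bound this dependence
by running the myopic policy with one deliberately incorrect belief.
Our results do not settle the case $d<1/2$, and they do not cover false
alarms.

\subsection{Related Work}
With error-free observations, the optimality of the myopic policy for
identical arms is known for positively correlated two-state
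channels~\cite{Ahmad}, for a class of reset processes~\cite{LWZ}, for
unit-size task queues~\cite{ISS}, and for some energy-harvesting
models~\cite{BG}. The closest works are~\cite{LZ} and~\cite{ISS}, both of
which include our Markovian dynamics with $d=1$.

Observation errors have been studied for channel sensing, where the
hidden state does not respond to the action. Optimality was proved for
two channels in~\cite{LZK}, and sufficient conditions for more channels
were given in~\cite{WCLA,LWZh}. The results in~\cite{LZK,WCLA} require
the error probability to be at most
$p_{01}(1-p_{11})/(p_{11}(1-p_{01}))$, where $p_{ij}$ are the transition
probabilities. This bound preserves a queue structure, and it equals
zero when state $1$ is absorbing, as an undetected intrusion is. These
results do not apply to a model in which detection triggers repair.

Missed detections are classical in search theory, both for a single
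fixed target~\cite{Black} and for arriving targets~\cite{BP}, where an
asymptotically optimal procedure was obtained. The interchange of two
consecutive looks, with which our proof is organized, is a standard
device of that field. Here the attacks that occur between two probes
prevent the probes from commuting, and most of our work goes into
controlling the resulting terms. We also use the convexity of the value
function of a partially observed system~\cite{SS}, and the idea
in~\cite{LZ} of establishing its monotonicity first.

\section{Network Model}\label{sec:model}
There are $N\ge2$ identical components with independent initial states
and independent attack processes. In slot $t$, component $n$ is healthy
($S_n(t)=0$) or abnormal ($S_n(t)=1$). The IDS makes $K_t\ge1$ probes in
slot $t$, where $\{K_t\}$ is a given sequence. Each probe may be directed
at any component, based on all earlier outcomes.

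A probe of an abnormal component raises an \emph{alarm} with probability
$d$, independently of everything else. The component is then repaired:
it raises no further alarm in this slot and is healthy in the next. An
abnormal component that raises no alarm remains abnormal. A healthy
component never raises an alarm.

Attacks are described, as in~\cite{LZ}, by a nondecreasing sequence
$\{p(a)\}_{a\ge0}$ with $p(0)=0$. The attack process of a component
restarts in any slot in which it is probed while healthy, and in the
first slot after a repair. If it is not probed again, the component is
abnormal $a$ slots after a restart with probability $p(a)$. The
objective is to minimize
\begin{equation}\label{eq:cost}
J_T=\Eb\sum_{t=1}^T\sum_{n=1}^NS_n(t).
\end{equation}
We work under one of two conditions.

\smallskip\noindent\emph{C1:} $1/2\le d<1$, and attacks are Markovian,
that is, $p(a)=1-(1-q)^a$ with $0<q<1$. The initial probabilities of
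being abnormal are arbitrary.

\smallskip\noindent\emph{C2:} $d=1$, and $p$ is arbitrary. The initial
\emph{ages} (numbers of slots since the last restart) are arbitrary and
known.

\smallskip
The \emph{myopic policy} directs each probe at a component that is most
likely to raise an alarm. Under C2, it breaks ties in favor of the
largest age, and then in favor of a component not yet probed in the
slot. For $K_t=K<N$, it is then the Whittle index policy in the queue
form of~\cite[Lemma~3]{LZ}.

\section{RMAB Formulation}\label{sec:form}
In this section we assume C1 and write $s=1-q$ and $r=1-d$.

\subsection{Sufficient Statistics}
Divide slot $t$ into $K_t$ \emph{probe epochs} followed by one
\emph{attack epoch}, and number all epochs consecutively. The \emph{arm
state} of a component is a number
\[
\omega\in[*,1],\qquad *=-q/s.
\]
A value $\omega\ge0$ is the posterior probability of being abnormal. A
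value $\omega<0$ describes a component that raises no alarm in the rest
of the slot and is abnormal in the next slot with probability
$q+s\omega$. In particular, $*$ describes a component under repair. The
other negative values are used only in the proof. We extend the myopic
policy to them by always probing a component with the largest arm state.

\begin{lemma}\label{lem:state}
The arm states are a sufficient statistic. An attack epoch maps each
$\omega$ to $\Tc(\omega)=q+s\omega$. A probe has no effect if
$\omega\le0$. If $\omega>0$, it leads to $*$ with probability $d\omega$,
and otherwise to
\[
\mu(\omega)=\frac{r\omega}{1-d\omega}.
\]
Furthermore, a policy that maximizes the expected number of alarms over
every finite horizon minimizes $J_T$ for every $T$.
\end{lemma}
\begin{IEEEproof}
By Bayes' rule, the posterior remains a product distribution with the
stated updates. Let $I_t$ and $A_t$ be the expected numbers of abnormal
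components and of alarms in slot $t$. Then $I_{t+1}=qN+sI_t-A_t$, so
\[
J_T=c_T-\sum_{i=0}^{T-2}s^i\,(A_1+\cdots+A_{T-1-i}),
\]
where $c_T$ does not depend on the policy.
\end{IEEEproof}

In terms of the \emph{odds} $z=\omega/(1-\omega)$, the maps $\Tc$ and
$\mu$ are $z\mapsto(z+q)/s$ and $z\mapsto rz$. Both are affine and
strictly increasing.

\subsection{The Optimality Equation}
Fix a horizon. Let $V_k(\Omega)$ be the maximum expected number of
alarms from epoch $k$ on, given the arm states $\Omega$. It is zero after
the last epoch. At an attack epoch, $V_k(\Omega)=V_{k+1}(\Tc\Omega)$. At
a probe epoch, $V_k(\Omega)=\max_nQ_k(n)$, where $Q_k(n)=V_{k+1}(\Omega)$
if $\omega_n\le0$, and otherwise
\begin{equation}\label{eq:dp}
Q_k(n)=d\omega_n\,[1+V_{k+1}(*)]+(1-d\omega_n)\,V_{k+1}(\mu(\omega_n)).
\end{equation}
Here and below we display only the arguments under discussion.

A deterministic policy is a decision tree on the probe outcomes, and
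there are finitely many such trees. The reward of each is continuous,
and is affine in each arm state on $[*,0]$ and on $[0,1]$. Hence $V_k$ is
continuous, and convex in each argument on each of these two intervals.
It is also symmetric.

We will use unnormalized beliefs $u=(h,a)$, which put mass $h$ on the
healthy state and mass $a$ on the abnormal state. We set
$V_k(u)=(h+a)V_k(a/(h+a))$, and likewise in several arguments. A scalar
argument has mass one. The reward of a fixed tree is linear in $u$.

Finally, fix a tree and one component. At a node of the tree, let $v_1$
and $v_0$ be the expected future rewards if the component is in fact
abnormal or healthy, and let $g=v_1-v_0$. With primes denoting the next
node,
\begin{equation}\label{eq:g}
g=\begin{cases}
s\,g' & \text{at an attack epoch},\\
\Eb g' & \text{at a probe of another component},\\
d\,(1+v_*-v_0')+r\,g' & \text{at a probe of this component}.
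\end{cases}
\end{equation}
In the last line, the primes refer to the node reached without an alarm,
and $v_*$ is the expected reward after an alarm. These identities
require independence of the components. They do not require that the
tree was designed for their true distributions.

\section{Optimality in Homogeneous Networks}\label{sec:opt}

\begin{theorem}\label{thm:main}
Under C1 or C2, the myopic policy minimizes $J_T$ for every $N$, every
budget sequence $\{K_t\}$, every initial state, and every $T\ge1$. It is
therefore also optimal for the discounted cost and the long-run average
cost. Under C1, it also maximizes the expected number of alarms over
every finite horizon.
\end{theorem}

\begin{IEEEproof}
The policy does not depend on $T$, and the discounted cost is a
nonnegative combination of the $J_T$. It thus suffices to treat finite
horizons. We assume C1 until the last part of the proof.

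By Lemma~\ref{lem:state}, we need to show that, at every probe epoch, a
component with the largest arm state maximizes $Q_k$. By symmetry, the
choice among tied components does not affect the value, and we choose
the smallest index. By continuity, we may assume that all arm states are
less than $1$, a property preserved by the dynamics.

We use backward induction, with the help of three lemmas. The first
bounds the loss caused by overestimating one belief.

\begin{lemma}\label{lem:one}
Fix all arm states but one, and regard $V_k$ as a function of that one.
\begin{enumerate}
\item[(a)] $V_k$ is nondecreasing on $[*,1]$, with
$V_k(1)\le V_k(*)+1$ and $V_k(0)\le V_k(*)+q$.
\item[(b)] Suppose that the myopic policy is optimal from epoch $k$ on.
Run it with belief $\omega\in(0,1)$ for this component, when the true
probability is $\tilde\omega\in[0,\omega]$ and the other arm states are
correct. Its expected reward is at least
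\[
V_k(\tilde\omega)-(1-\tilde\omega)\ln\frac1{1-\omega}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We use backward induction. At an attack epoch, monotonicity is
inherited, and $V_k(*)=V_{k+1}(0)$. Since
$V_{k+1}(1)\le V_{k+1}(0)+1$, we have $V_k(1)\le V_k(*)+1$. By convexity,
\[
V_k(0)=V_{k+1}(q)\le sV_{k+1}(0)+qV_{k+1}(1)\le V_k(*)+q.
\]
At a probe epoch, it suffices to verify the three claims for each
action. If another component is probed, they follow by averaging. If
this component is probed, the value is $V_{k+1}(\omega)$ for
$\omega\le0$. For $\omega\ge0$ it is
\[
1+V_{k+1}(*)-(1-d\omega)\,[1+V_{k+1}(*)-V_{k+1}(\mu(\omega))].
\]
Both factors in the last term are nonnegative and nonincreasing, which
gives the claims.

(b) Let $\Gamma(\omega)=-\ln(1-\omega)/\omega$. We show by backward
induction that $g\le\Gamma(\omega)$ for the myopic tree. At the horizon,
$g=0$. The function $(1-\omega)\Gamma(\omega)=\ln(1+z)/z$ decreases in the
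odds $z$, so $s\Gamma(\Tc(\omega))\le\Gamma(\omega)$. This handles the
first line of~\eqref{eq:g}, and the second line is immediate. In the
third line, write $\mu=\mu(\omega)$. Optimality and part (a) give
\[
v_0'=V_{k+1}(\mu)-\mu g'\ge V_{k+1}(*)-\mu g'=v_*-\mu g'.
\]
Thus $g\le d+(r+d\mu)g'$. Since $\omega(r+d\mu)=\mu$ and
$1-\mu=(1-\omega)/(1-d\omega)$,
\[
\omega g\le d\omega-\ln(1-\mu)
=d\omega+\ln(1-d\omega)-\ln(1-\omega)\le-\ln(1-\omega).
\]
This completes the induction. The reward under the true probability is
$V_k(\omega)-(\omega-\tilde\omega)g$. The claim follows from
$V_k(\omega)\ge V_k(\tilde\omega)$ and
$0\le\omega-\tilde\omega\le\omega(1-\tilde\omega)$.
\end{IEEEproof}
\medskip

The next lemma says that diverting probes does not help a component that
is waiting for its turn. This needs proof, because delayed probes are
more likely to raise alarms.

Renumber the slots so that the current one is slot $0$. Let component $1$
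have arm state $y\in[*,0)$ in this slot, and hence $\Tc^t(y)$ in slot $t$
while it is not probed. Another component is \emph{ahead} if its arm
state is strictly larger. A \emph{regular run} always probes a component
with the largest arm state among $2,\ldots,N$. It stops at the first
probe epoch in a slot $t\ge1$ at which no component is ahead, and then
pays $s^t$. It pays $0$ if the horizon comes first.

Let $Z_k(X)$ be the expected payoff of a regular run started at epoch $k$
(in slot $0$ or later) with arm states $X=(\omega_2,\ldots,\omega_N)$. It
depends only on the multiset of these states, and not on how ties are
broken. A component that is in state $*$ is never ahead afterwards.

A run is \emph{diverted by component $n\ge2$} if each probe goes either
to $n$ or to a component with the largest arm state outside $\{1,n\}$.
The choice may depend on the past outcomes. The outcomes of $n$ may be
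generated by any mechanism independent of the other components. Such a
run may stop, with the same payoff, only at a probe epoch in a slot
$t\ge1$ at which no component outside $\{1,n\}$ is ahead.

\begin{lemma}\label{lem:wait}
The following hold for every $X$.
\begin{enumerate}
\item[(a)] If $k$ is a probe epoch, then $Z_k(X)\ge Z_{k+1}(X)$.
\item[(b)] A run started at epoch $k$ and diverted by $n$ has expected
payoff at most $Z_k(X^n)$, where $X^n$ is $X$ with $\omega_n$ replaced by
$*$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Suppose first that (a) holds at all probe epochs $i\ge k$. Along a
diverted run, consider $Z_i(X_i^n)$ up to the first epoch at which
stopping is allowed. A probe of $n$ does not increase it, by (a). Every
other epoch preserves its conditional expectation. When stopping first
becomes allowed, it equals the current $s^t$, which is at least the
eventual payoff. At the horizon it is zero. This proves (b) at $k$.

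By backward induction, it remains to deduce (a) at $k$ from (b) at $k+1$.
This is clear if the regular run stops at $k$, or if its probe has no
effect. Otherwise it probes a component $n$ with odds $z>0$. Fix the
other arm states, and for $\xi>0$ define
\[
Z^*=Z_{k+1}(X^n),\qquad
\zeta(\xi)=(1+\xi)\,Z_{k+1}\Big(\omega_n=\frac{\xi}{1+\xi}\Big).
\]
Then $(1+z)Z_k(X)=\zeta(rz)+dzZ^*$ and $(1+z)Z_{k+1}(X)=\zeta(z)$. It
therefore suffices to show that $\zeta(\xi)-\xi Z^*$ is nonincreasing.

On each history, the arm state of $n$ is strictly increasing in $\xi$
until its first alarm, and no other arm state depends on $\xi$. Hence
finitely many points divide $(0,\infty)$ into open intervals, on each of
which the regular run is a fixed tree with fixed stopping nodes. On such
an interval, $\zeta(\xi)=c_0+c_1\xi$, where $c_1$ is the expected payoff
of the tree when $n$ is abnormal. That run is diverted by $n$, so
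$c_1\le Z^*$ by (b).

Now let $\xi_0$ be a division point. The trees used just below and just
above $\xi_0$ both probe a component with the largest arm state when
they are run at $\xi_0$. Since being ahead is a strict inequality, the
lower tree stops exactly when a regular run at $\xi_0$ would stop. The
upper tree stops at that time or later. Thus
$\zeta(\xi_0-)=\zeta(\xi_0)\ge\zeta(\xi_0+)$, and the lemma follows.
\end{IEEEproof}
\medskip

The third lemma is the key estimate. Fix the arm states of components
$3,\ldots,N$, and define
\[
D(u)=V_k(0,u)-V_k(*,u),\qquad L_z=(s,\;rz+rq).
\]
The quantity $D(u)$ is the gain in future alarms if component $1$ was
repaired in the previous slot instead of the current one, when component
$2$ has belief $u$. The vector $L_z$ results from $(1,z)$ after an attack
epoch and a probe without an alarm.

\begin{lemma}\label{lem:cross}
If the myopic policy is optimal from epoch $k$ on, then
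$[D(L_z)+dqD(*)]/z$ is nonincreasing in $z>0$.
\end{lemma}
\begin{IEEEproof}
Let epoch $k$ lie in slot $0$. For $x\in[0,q]$, give component $1$ the arm
state $y=(x-q)/s$, so that it is abnormal in slot $1$ with probability
$x$. Put $W(x,z)=V_k(y,L_z)$ and $W_*(x)=V_k(y,*)$. Then
\[
\frac{D(L_z)+dqD(*)}{z}=\int_0^q\frac{\partial_xW(x,z)+dqW_*'(x)}{z}\,
\mathrm{d}x.
\]
We show that, for all but finitely many $x$, the integrand is
nonincreasing in $z$ wherever it is defined.

\emph{Step 1: reduction to a fixed tree.}
Fix a history. From slot $1$ until its first alarm, the odds of component
$1$ are a strictly increasing affine function of $x/(1-x)$. Until its
first alarm, the odds of component $2$ are a strictly increasing affine
function of $z$. Apart from $y$ itself, all other arm states are
constants. Thus finitely many lines in the coordinates $(x/(1-x),z)$
divide the domain into cells, on each of which the myopic policy is a
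fixed tree. Each line is vertical, horizontal, or of positive slope.

Exclude the values of $x$ belonging to vertical lines or to intersections
of lines, the endpoints $0$ and $q$, and the finitely many values at which
the myopic tree for $(y,*)$ changes. Fix any other $x$ and increase $z$.
Across a horizontal line, $\partial_xW$ does not jump, since the rewards
of the two adjacent trees agree on the line. Across a line of positive
slope, we move from the cell on its right to the cell on its left. As $W$
is convex in $x$, the derivative $\partial_xW$ can only jump downward.

Inside a cell with tree $\pi$, we have $\partial_xW=\gamma(L_z)$ for a
linear functional $\gamma$. Specifically, $\gamma(u)$ is the difference in
the reward of $\pi$ between $S_1(1)=1$ and $S_1(1)=0$, when component $2$
has true unnormalized distribution $u$. The $z$-derivative of the
integrand is therefore $-\Theta/z^2$, where
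\[
\Theta=\gamma(L_0)+dqW_*'(x).
\]
It remains to show that $\Theta\ge0$.

\emph{Step 2: a representation of $\Theta$.}
The vector $L_0=(s,rq)$ has mass $1-dq$. Consider the following
experiment. Component $2$ is healthy in slot $-1$, passes through an
attack epoch, and is probed once just before epoch $k$. With probability
$dq$ this raises an alarm, and we run the myopic policy from $(y,*)$.
Otherwise we run $\pi$, which acts on the belief $L_z$ although the true
distribution is $L_0$. Then $\Theta$ is the difference in expected reward
between $S_1(1)=1$ and $S_1(1)=0$ in this experiment.

Define the \emph{reference run} as this experiment with every probe of
component $1$ answered by ``no alarm.'' Let $1\le t_1\le t_2\le\cdots$ be
the slots of the successive probes of component $1$ after slot $0$. Any
term below that involves a nonexistent probe is taken to be zero.
Iterating~\eqref{eq:g} gives
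\begin{equation}\label{eq:theta}
\Theta=\sum_{j\ge1}dr^{j-1}\,\Eb\big[s^{t_j-1}\Delta_j\big].
\end{equation}
Here the expectation is over the reference run, and $\Delta_j$ is the
value of $1+v_*-v_0'$ at the $j$th probe, computed under the true
conditional distribution of the other components.

At that probe, let $\omega$ be the arm state that the policy assigns to
component $2$, and let $\tilde\omega$ be the correct one. Let $B_j$ be the
event that component $2$ has not yet raised an alarm, counting the probe
before epoch $k$. Outside $B_j$ we have $\tilde\omega=\omega$. On $B_j$ we
have $0\le\tilde\omega\le\omega$, since both are updated by the same
increasing maps. Moreover, the policy has chosen component $1$, so
\[
1-\omega\ge1-\omega_1\ge(1-x)s^{t_j-1}\ge s^{t_j}.
\]
Let $V$ denote the value function at the next epoch.
Lemma~\ref{lem:one} gives
\begin{align*}
v_*&\ge V(*,\tilde\omega)-\mathbf{1}_{B_j}(1-\tilde\omega)\ln s^{-t_j},\\
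v_0'&\le V(0,\tilde\omega)\le V(*,\tilde\omega)+q.
\end{align*}
Consequently,
\begin{equation}\label{eq:delta}
\Delta_j\ge s-\mathbf{1}_{B_j}(1-\tilde\omega)\ln s^{-t_j}.
\end{equation}

\emph{Step 3: comparison with a silent run.}
Define the \emph{silent run} by running $\pi$ with all probes of
components $1$ and $2$ answered by ``no alarm.'' Use the same randomness
for components $3,\ldots,N$ as in the reference run, and let
$t_j^\circ$ be the analogue of $t_j$. The two runs agree until the first
alarm of component $2$.

In~\eqref{eq:delta}, $\mathbf{1}_{B_j}(1-\tilde\omega)$ is the conditional
probability that component $2$ has stayed healthy through all the
$t_j+1$ attack epochs of slots $-1,\ldots,t_j-1$. While it stays healthy,
the two runs agree. The silent run is independent of the attacks on
component $2$. Hence
\begin{equation}\label{eq:loss}
\Eb\big[s^{t_j-1}\mathbf{1}_{B_j}(1-\tilde\omega)\ln s^{-t_j}\big]
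=\Eb\big[s^{2t_j^\circ}\ln s^{-t_j^\circ}\big]
\le\frac1e\,\Eb s^{t_1^\circ},
\end{equation}
where we used $h\ln(1/h)\le1/e$ and $t_j^\circ\ge t_1^\circ$.

Next we claim that
\begin{equation}\label{eq:gain}
\Eb s^{t_1}\ge\Eb s^{t_1^\circ}.
\end{equation}
Ties favor component $1$, so its first probe after slot $0$ occurs exactly
when no component is ahead. If component $2$ raises no alarm before that
time, the two runs have the same payoff. Otherwise, condition on the
history up to its first alarm. From there, the reference run is a regular
run with component $2$ in state $*$, and the silent run is diverted by
component $2$. Lemma~\ref{lem:wait}(b) gives~\eqref{eq:gain}.

Substitute~\eqref{eq:delta} into~\eqref{eq:theta}. Keep only the first of
the positive terms, and apply~\eqref{eq:loss}, \eqref{eq:gain} and
$\sum_jdr^{j-1}=1$. We obtain
\[
\Theta\ge d\,\Eb s^{t_1}-\frac1e\,\Eb s^{t_1^\circ}
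\ge\Big(d-\frac1e\Big)\Eb s^{t_1^\circ}\ge0,
\]
which proves the lemma.
\end{IEEEproof}
\medskip

\emph{The induction step under C1.}
Let $k$ be a probe epoch, and assume that the myopic policy is optimal at
all later epochs. Let component $1$ have the largest arm state, and let
$\omega_2<\omega_1$. We need to show that $Q_k(1)\ge Q_k(2)$.

Suppose that $\omega_2\le0$, so that $Q_k(2)=V_{k+1}(\Omega)$. If
$\omega_1\le0$, the two values are equal. Otherwise,
$\omega_1=d\omega_1\cdot1+(1-d\omega_1)\mu(\omega_1)$. Convexity and
Lemma~\ref{lem:one}(a) then give $V_{k+1}(\Omega)\le Q_k(1)$.

We may thus assume that components $1$ and $2$ have odds $z>w>0$. If $k$
is the last probe epoch of the horizon, then $Q_k(n)=d\omega_n$ and we are
done. Otherwise, after a probe of component $2$, component $1$ has the
largest arm state at the next probe epoch, whatever the outcome. By the
induction hypothesis, $Q_k(2)$ is the value of probing $2$, then $1$, and
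then continuing optimally. Also, $Q_k(1)$ is at least the value of the
reverse order. If both probes fall in the same slot, they commute and we
are done.

In the remaining case, an attack epoch separates the two probes. Write
$V=V_{k+3}$, with the other components in states $\Tc(\omega_n)$, and
define $D$ from this $V$. Put
\[
E_z=(s,\;rz+q),\qquad \Lambda=2+V(*,*),\qquad f(a)=s+a+V(*,(s,a)).
\]
A component with belief $(1,z)$ that is probed before the attack epoch
ends in $E_z$, or raises an alarm and ends in state $0$ with mass $dz$. A
component with belief $(1,w)$ that is probed after it ends in $L_w$, or
raises an alarm and ends in state $*$ with mass $d(w+q)$. Summing over the
four outcomes, the value of this order multiplied by $(1+z)(1+w)$ is
\begin{align}
F(z,w)={}&V(E_z,L_w)+dz\,[f(rw+rq)+D(L_w)]\nonumber\\
&+d(w+q)f(rz+q)+d^2z(w+q)\,[\Lambda+D(*)].\label{eq:F}
\end{align}
By symmetry, the other order gives $F(w,z)$. We need
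$F(z,w)\ge F(w,z)$.

Consider the first term of~\eqref{eq:F}. Choose $\lambda\in[0,1]$ with
$rw+q=\lambda(rz+q)+(1-\lambda)(rw+rq)$. Comparing the four entries shows
that
\[
E_w\otimes L_z=\lambda\,E_z\otimes L_w+(1-\lambda)\,L_w\otimes E_z
+dqr(z-w)\,(0,1)\otimes(0,1).
\]
The reward of a tree is linear in the joint distribution. Apply a tree
that is optimal for the left side to each term on the right. Symmetry and
the bound $V(1,1)\le\Lambda$ from Lemma~\ref{lem:one}(a) yield
\begin{equation}\label{eq:mm}
V(E_z,L_w)-V(E_w,L_z)\ge-dqr(z-w)\Lambda.
\end{equation}

The function $f$ is a maximum of affine functions whose slopes are at
most $1+V(*,1)\le\Lambda$. Therefore $\Phi(a)=\Lambda a-f(a)$ is concave
and nondecreasing. Substitute $f(a)=\Lambda a-\Phi(a)$ and~\eqref{eq:mm}
into $F(z,w)-F(w,z)$. The coefficient of $\Lambda$ is
$dq(z-w)[-r+(r-d)+d]=0$. What remains is
\[
F(z,w)-F(w,z)\ge d\,(R_1+R_2),
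\]
where
\begin{align*}
R_1={}&z\,[D(L_w)+dqD(*)]-w\,[D(L_z)+dqD(*)],\\
R_2={}&z\,[\Phi(rw+q)-\Phi(rw+rq)]-w\,[\Phi(rz+q)-\Phi(rz+rq)]\\
&-q\,[\Phi(rz+q)-\Phi(rw+q)].
\end{align*}
Lemma~\ref{lem:cross} at epoch $k+3$ gives $R_1\ge0$. Let
$\eta=\Phi(rw+q)-\Phi(rw+rq)\ge0$, an increment over an interval of length
$dq$. By concavity, the second bracket of $R_2$ is at most $\eta$, and the
third is at most $r(z-w)\eta/(dq)$. Hence
\[
R_2\ge(z-w)\,\eta\,\Big(1-\frac rd\Big)\ge0,
\]
because $d\ge1/2$. This proves the theorem under C1.

\medskip
\emph{The proof under C2.}
Here we adapt the monotonicity argument of~\cite{LZ} to sequential
probes. Take the age as the arm state. A probe sets the age to $-1$ after
an alarm and to $0$ otherwise, and it has no effect at age $-1$. Put
$p(-1)=0$. Charge $1$ for each alarm. At each attack epoch, charge
$\sum_np(a_n)$ and then increase all ages by one. The expected total
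charge is $J_T$.

Let $C_k$ be the minimum expected charge from epoch $k$ on. We claim that
in each argument
\[
0\le C_k(a+1)-C_k(a)\le1-p(a),\qquad a\ge-1.
\]
We use backward induction. At an attack epoch, the increment is
$p(a+1)-p(a)$ plus a number in $[0,1-p(a+1)]$. A probe of another
component averages the increments. For a probe of this component, let
$\theta=C_{k+1}(0)-C_{k+1}(-1)\in[0,1]$. The increment is $\theta$ if
$a=-1$, and $(p(a+1)-p(a))(1-\theta)$ if $a\ge0$. Minimizing over actions
preserves the bounds, which proves the claim.

Now assume optimality at later epochs, and compare a probe of the oldest
component, of age $a$, with a probe of a component of age $b<a$. If the
slot has another probe, the commuting argument used under C1 applies.
Otherwise, the expected charge for the current slot is the same for both
choices. Let $G$ be the optimal cost from the next slot on, as a function
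of the two ages at the end of this slot. It is symmetric and
nondecreasing. For $b\ge0$, since $p(a)\ge p(b)$,
\[
p(a)G(-1,b)+(1-p(a))G(0,b)\le p(b)G(-1,a)+(1-p(b))G(0,a).
\]
For $b=-1$, the left side is at most $G(0,-1)\le G(a,-1)$. In both cases
the oldest component is an optimal choice.
\end{IEEEproof}

\section{Optimality under Simultaneous Probing}\label{sec:sim}
In this section, the IDS must select $K$ distinct components at the start
of each slot, as in~\cite{LZ}. For $K=1$, Theorem~\ref{thm:main} applies
directly. For general $K$ with $N\ge2K$, let $m=\lceil N/K\rceil$ and
$\ell=\lfloor N/K\rfloor-1$, and consider the following condition.

\smallskip\noindent\emph{C3:} Attacks are Markovian with $0<q<1$, all
components start healthy, and
\begin{equation}\label{eq:c3}
0<1-d\le\frac{s^m(1-s^\ell)}{1-s^{m+\ell}}.
\end{equation}

\begin{theorem}\label{thm:sim}
Under C3, simultaneously probing the $K$ components with the largest
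beliefs minimizes $J_T$ for every $T$. It does so even among policies
that make their $K$ probes sequentially.
\end{theorem}
\begin{IEEEproof}
The right side of~\eqref{eq:c3} is the share of the last $\ell$ terms in
$\sum_{i=0}^{m+\ell-1}s^i$. It is thus at most $\ell/(m+\ell)<1/2$, and C1
holds. It is also less than $s^m$.

Run the stated policy. Let $z_t$ and $z_t'$ be the largest and the $K$th
largest odds at the start of slot $t$. We show that $rz_t\le z_t'$. The
$K$ probes, listed in decreasing order of belief, are then a valid
sequence of myopic choices for all outcomes, and
Theorem~\ref{thm:main} gives the result.

Fix $t$. Call a component high in slot $t+i$ if its odds $z$ satisfy
$1+z>(1+rz_t)s^{-i}$. Every component satisfies $1+z\le(1+z_t)s^{-i}$, so
\[
1+rz=d+r(1+z)\le(1+rz_t)s^{-i}.
\]
Thus a probed component is no longer high, and a component that is not
high never becomes high. High components have priority, so none is left
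after $m$ slots. This gives $1+z_{t+m}\le(1+rz_t)s^{-m}$. Since
$z_t\le s^{-m}-1$ for $t\le m$, induction yields
\[
z_t\le\bar z=\frac{1-s^m}{s^m-r}\qquad\text{for all }t.
\]

For $t\le\ell$, at least $K$ components have never been probed, and so
$z_t'=z_t$. For $t>\ell$, at least $N-\ell K\ge K$ components were not
probed in the previous $\ell$ slots, and so $z_t'\ge s^{-\ell}-1$. The upper
bound in~\eqref{eq:c3} is equivalent to $r\bar z\le s^{-\ell}-1$. Hence
$rz_t\le z_t'$ in both cases.
\end{IEEEproof}

\section{Examples}\label{sec:ex}
We first illustrate C3. As $q\to0$, the bound in~\eqref{eq:c3} tends to
$\ell/(m+\ell)$, which approaches $1/2$ as $N/K$ grows. For $N/K=20$, it
admits miss probabilities up to $0.48$ when $q=10^{-3}$, and up to $0.43$
when $q=10^{-2}$.

The next example shows that the missed detections of C1 cannot be
combined with the general attacks of C2, for the myopic policy or any
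other.

\begin{proposition}\label{prop:counter}
For every $d\in(0,1)$, there are an attack sequence $p$ and an initial
state, with $N=2$ and $K_t=1$, such that no policy minimizes both $J_2$
and $J_3$.
\end{proposition}
\begin{IEEEproof}
Let $r=1-d$, and choose $\delta$ with
\[
\frac{d(1+r)}{1+r+dr}<\delta<d.
\]
Set $p(a)=0$ for $a\le2$, $p(3)=p(4)=\delta$, and $p(a)=1$ for $a\ge5$. Let
component $1$ start at age $5$ and component $2$ at age $2$.

The expected cost in slot $2$ is $r+\delta<1$ if component $1$ is probed
first, and it is $1$ otherwise. Thus minimizing $J_2$ requires starting
with component $1$.

Now consider the total cost in slots $2$ and $3$. Probing component $2$ and
then component $1$ costs $1+r$. Suppose instead that component $1$ is
probed first. The least expected cost in slot $3$ is $r\delta$ after an
alarm, and $\min\{r+\delta,1+r\delta\}=r+\delta$ after a miss. The total is
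therefore at least
\[
r+\delta+dr\delta+r(r+\delta)=r+r^2+\delta(1+r+dr)>1+r.
\]
Thus minimizing $J_3$ requires starting with component $2$.
\end{IEEEproof}

\section{Applications to Queuing Networks}
Consider $N$ unit-size buffers whose contents are hidden from a server, as
in the queuing models of~\cite{LZ,ISS}. In each slot, a packet arrives at
each buffer independently with probability $q$. It is admitted, and can be
served from the next slot on, if the buffer was empty at the start of the
slot. A poll of a full buffer succeeds with probability $d$. The server
cannot distinguish a failed transmission from an empty buffer.

With full buffers as abnormal components and deliveries as alarms, this is
the model of Sec.~\ref{sec:model}. For $1/2\le d<1$,
Theorem~\ref{thm:main} shows that polling the buffer most likely to hold a
packet maximizes the expected throughput and minimizes the expected
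holding cost over every horizon. It also minimizes the expected number of
rejected packets, which equals $qJ_T$.

\section{Conclusion}
We extended the optimality theorem of Liu and Zhao to detectors that miss
intrusions. Under Markovian attacks and sequential probing, the myopic
policy is optimal for every detection probability of at least $1/2$,
whatever the other parameters. Unlike the error-free policy, it uses the
values of $q$ and $d$. Two questions remain open: whether optimality holds
for $d<1/2$, where our bound on $R_2$ is no longer sufficient, and whether
condition C3 can be removed for $K\ge2$ simultaneous probes.

\begin{thebibliography}{12}
\bibitem{LZ} K.~Liu and Q.~Zhao, ``Dynamic intrusion detection in
resource-constrained cyber networks,'' arXiv preprint, Dec.\ 2011; also in
\emph{Proc.\ IEEE ISIT}, 2012. Numbering refers to the preprint.
\bibitem{Whittle} P.~Whittle, ``Restless bandits: Activity allocation in a
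changing world,'' \emph{J.\ Appl.\ Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{Ahmad} S.~H.~A.~Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and
B.~Krishnamachari, ``Optimality of myopic sensing in multichannel
opportunistic access,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~55, 2009.
\bibitem{LWZ} K.~Liu, R.~Weber, and Q.~Zhao, ``Indexability and Whittle
index for restless bandit problems involving reset processes,'' in
\emph{Proc.\ IEEE CDC-ECC}, 2011, pp.~7690--7696.
\bibitem{ISS} F.~Iannello, O.~Simeone, and U.~Spagnolini, ``On the optimal
scheduling of independent, symmetric and time-sensitive tasks,''
arXiv:1112.1229.
\bibitem{BG} P.~Blasco and D.~G\"und\"uz, ``Multi-access communications
with energy harvesting: A multi-armed bandit model and the optimality of
the myopic policy,'' arXiv:1501.00329.
\bibitem{LZK} K.~Liu, Q.~Zhao, and B.~Krishnamachari, ``Dynamic
multichannel access with imperfect channel state detection,'' \emph{IEEE
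Trans.\ Signal Process.}, vol.~58, 2010.
\bibitem{WCLA} K.~Wang, L.~Chen, Q.~Liu, and K.~Al~Agha, ``On optimality of
myopic sensing policy with imperfect sensing in multi-channel
opportunistic access,'' arXiv:1202.0477.
\bibitem{LWZh} K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm
for restless bandits with imperfect observations,'' arXiv:2108.03812.
\bibitem{Black} W.~L.~Black, ``Discrete sequential search,''
\emph{Information and Control}, vol.~8, pp.~159--162, 1965.
\bibitem{BP} N.~Blachman and F.~Proschan, ``Optimum search for objects
having unknown arrival times,'' \emph{Oper.\ Res.}, vol.~7, no.~5, 1959.
\bibitem{SS} R.~D.~Smallwood and E.~J.~Sondik, ``The optimal control of
partially observable Markov processes over a finite horizon,''
\emph{Oper.\ Res.}, vol.~21, no.~5, pp.~1071--1088, 1973.
\end{thebibliography}

\end{document}
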